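# The Existence of an Optimal Fashion Cycle Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

In the boredom model of Das Sarma, Gollapudi, Panigrahy and Zhang, a consumer picks one item each day. The utility of an item is a base value minus a multiple of an exponentially fading memory of its past uses. The model was proposed as an explanation of fashion cycles. We show that no algorithm can decide whether the best long-run average utility is attained by a cycle. This holds for every fixed rational decay rate, shared by all items. The input is an arbitrarily long list of items with rational base utilities and boredom coefficients.

In the same setting, the shortest optimal cycle, when there is one, has no computable length bound, and equality of the optimal values of two instances is undecidable. The proof first builds a classical one-dimensional spin chain, with exponentially decaying pair interactions, whose ground state runs a given machine. It then shows that a bored consumer can simulate such a chain exactly.

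## 1 Introduction

People tire of what they consume and return to it once they have forgotten it. Das Sarma, Gollapudi, Panigrahy and Zhang [6] turned this observation into a model with two numbers per item and one rate of forgetting. They argued that maximizing utility in this model leads to cyclic consumption. They also proved that finding the best cycle of a prescribed length is NP-hard, and gave a simple rule that is nearly optimal when forgetting is slow.

This leaves open the question behind the model: *when is the best way to consume a cycle, and how long is that cycle?* If memory lasted a bounded number of days, the problem would be a maximum mean cycle problem in a finite graph, and an optimal cycle would always exist. Exponentially fading memory looks like a harmless relaxation. Time is one-dimensional, items interact only by competing for days, and the optimal value can be computed to any precision.

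We show that the question is nevertheless undecidable, with no change to the model.

**Discussion of our results.** For any fixed rational decay rate, we convert a machine into an instance that has an optimal cycle if and only if the machine halts. If it halts, the length of any optimal cycle yields a bound on its running time. If it does not, every cycle can be improved by another cycle. The number of items depends on the machine, the coefficients are tuned exactly, and one item causes no boredom.

The main difficulty is that late steps of the computation must be enforced by interactions at very large distances. These are exponentially weak, so any stray preference at a shorter distance would override them. We arrange that each part of the schedule that is still undecided receives exactly opposite influences from its past and its future, until the distance at which it is meant to be decided.

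**Outline of the paper.** Section 2 states the results and Section 3 proves them. Section 4 lists open questions. One packing construction is given in the appendix.

**Related work.** The strongest published hardness result that we know for this model is the NP-hardness theorem of [6]. Rebounding bandits [12] extend the model with item-dependent decay rates and learning. The related pinwheel scheduling problem was recently shown to be NP-hard [11] and then PSPACE-complete [7]. Its state space is finite, so periodic solutions always suffice. The use of coprime periods to force conflicts, on which our appendix builds, appears in Bar-Noy, Bhatia, Naor and Schieber [2].

With two items, the model is a lattice gas with convex repulsion. Its optima are evenly spaced sequences [10], which are non-periodic for an exceptional set of real parameters [1]. Our Lemma 3.4 is a form of the convexity argument behind those results. One-dimensional systems of finite range always have periodic ground states [14]. Non-periodic ones can be forced by rapidly decaying interactions supported on specially chosen distances [8, 16]. In our chains, the interaction is just an exponential times a periodic function of the distance. In the space of all Lipschitz objectives, periodic optima are generic [5] and prevalent [9], but this says nothing about a given instance.

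Periodic layers of growing period that carry a computation go back to the planar tilings of Berger and Robinson [4, 15]. In one dimension, undecidability is known for the spectral gap of quantum chains [3]. The odd symmetry behind our cancellations is the one familiar from paperfolding sequences, and our energy estimate is a Peierls argument over many scales.

## 2 Contributions of Our Study

### 2.1 Modeling boredom and cycles

Fix a rational decay rate $0<r<1$ and put $\lambda=1-r$. An *instance* is a finite list of items with rational base utilities $v_i\ge0$ and boredom coefficients $\alpha_i\ge0$. A *schedule* chooses an item $y(t)$ at each time $t\ge0$. As in [6], the utility of item $i$ at time $t$ is
$$u_i(t)=v_i-\alpha_i\,r\sum_{\tau<t,\;y(\tau)=i}\lambda^{t-\tau}.$$
Let OPT be the supremum of $\liminf_T\frac1T\sum_{t<T}u_{y(t)}(t)$ over all schedules. A *cycle* is a periodic schedule. It is *optimal* if its average utility is OPT.

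We call $r\alpha_i$ the *weight* of item $i$. Each pair of uses of an item at distance $d$ costs its weight times $\lambda^d$. Total utility is therefore invariant under reversal of time, and the pairs straddling any given instant cost at most $\max_i\alpha_i/r$. It follows that repeating the best schedule of length $T$ comes within $\max_i\alpha_i/(rT)$ of OPT. So OPT is the supremum over cycles, and it can be approximated to any precision.

### 2.2 Undecidability

**Theorem 2.1.** *Fix any rational $0<r<1$, and consider instances with decay rate $r$ and any number of items.*

1. *It is undecidable whether an instance has an optimal cycle.*
2. *Among instances that have an optimal cycle, no computable function of the instance bounds the length of the shortest one.*
3. *It is undecidable whether two instances have the same value of* OPT.

### 2.3 Boredom as a spin chain

A *chain* of period $N$ consists of a finite set $A$ of states, nonempty subsets $A_t\subseteq A$ for $t\in\mathbb Z$, and functions $J_k:A\times A\to\mathbb Z$ for $k\ge1$. We require $A_{t+N}=A_t$ and $J_{k+N}=J_k$. A *configuration* chooses $x_t\in A_t$ at every site $t$.

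Positive numbers $W_1,W_2,\dots$ are *$\eta$-steep*, for $\eta<1$, if $W_{k+1}\le\eta W_k$. Given such numbers, define
$$E_T(x)=\sum_{0\le t<t+k<T}W_kJ_k(x_t,x_{t+k}),\qquad e(x)=\limsup_T E_T(x)/T.$$
A *ground state* is a configuration attaining $e_{\min}=\inf_xe(x)$. As for schedules, the infimum may be taken over periodic configurations.

A *queue machine* has a finite control and a queue that initially holds one letter. In each step it removes the first letter and appends at most two. Its halting problem is undecidable, because it can keep the tape of a Turing machine in the queue and rotate it (compare the tag systems in [13]).

**Theorem 2.2.** *There is an absolute rational constant $\eta>0$ with the following property. From a queue machine one can compute two chains, with the same period and state sets, such that for all $\eta$-steep $(W_k)$:*

1. *If the machine never halts, the first chain has no periodic ground state, and the two chains have equal $e_{\min}$.*
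2. *If the machine halts after $n$ steps, the first chain has a periodic ground state, every such ground state has period at least $n$, and the two chains have different $e_{\min}$.*

**Theorem 2.3.** *Given rational $r,\eta\in(0,1)$ and a chain, one can compute $\eta$-steep numbers $(W_k)$, an instance with decay rate $r$, and rationals $c_0$ and $c_1,c_2>0$, such that:*

1. $\mathrm{OPT}=c_0-c_1e_{\min}$.
2. *If the chain has a periodic ground state, the instance has an optimal cycle.*
3. *If the instance has an optimal cycle of length $p$, the chain has a ground state of period at most $c_2p$.*

*The numbers $W_k$ do not depend on the functions $J_k$.*

## 3 Technical details

We write $[\,\cdot\,]$ for the indicator of a statement. Sections 3.1 and 3.2 are independent, and each has its own notation.

### 3.1 A chain that runs a machine

**The machine.** Pad every appended word to length two with a dummy letter. On reading a dummy, the machine keeps its control state and appends two dummies. Make the halting state absorbing. The run is then given by a finite rule
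$$(q_n,w_n)\longmapsto(q_{n+1},w_{2n},w_{2n+1}),\qquad n\ge2,$$
starting from $q_2,w_2,w_3$. Let $n^*\le\infty$ be the first $n$ for which $q_n$ is the halting state.

We also attach a *color* $\chi\in\mathbb Z_5$ to each letter. The letters $w_2,w_3$ have colors $0,1$, and the rule gives both appended letters the color of the removed letter plus $2$. Two colors are *near* if they differ by $0$ or $\pm1$. By induction,
$$\chi(w_{n+1})-\chi(w_n)\in\{0,1\},\qquad \chi(w_m)-\chi(w_n)\in\{2,3\}\quad(2n\le m\le2n+2).\tag{1}$$

**The states.** Let $L=337$, a prime congruent to $1$ modulo $112$. The *level* of an integer is the exponent of $L$ in it, and $0$ has level $\infty$. A site $t$ of level $n$ has *address* $\nu(t)=t/L^n\bmod L^2$. The *digit* of an address is its residue modulo $L$ of least absolute value. A digit is *active* unless its absolute value is $1,6,7$ or $8$.

The sites of level $n$ will perform step $n$. To do so they must locate the sites of levels $2n$ and $2n+1$, and for this they carry clocks. Cut the real line at all integers not divisible by $56$. A *clock* is one of the resulting open intervals, taken up to negation and translation by $112L^3$. A *short clock* is defined in the same way with $112L$.

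A clock $z$ determines two short clocks: its reduction $\bar z$, and the short clock $z/L^2$ that contains its image under division by $L^2$. The latter is well defined because $L^2$ times a cut point is a cut point. Put
$$\zeta_n(t)=t/L^{2n}-L^3t.$$

A state is one of the following:

- the blank $\circ$, or the dead state $\dagger$;
- a pair $(\nu,w)$ consisting of an address with inactive digit and a letter;
- an *active* state $(\nu,w,q,z)$, where $\nu$ has an active digit, $w$ is a letter, $q$ is a control state and $z$ is a clock.

The *tag* of a state is $\circ$, $\dagger$ or $(\nu,w)$, as the case may be. The *input* of an active state is $(q,\bar z)$.

The intended configuration $x^*$ is blank at levels $0$ and $1$, and dead at levels at least $2n^*$. At a site $t$ of any other level $n$, it has tag $(\nu(t),w_n)$. If the digit is active, it also has control state $q_n$ and the clock containing $\zeta_n(t)$. We call a tag, input or clock *right* if it agrees with $x^*$.

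The sets $A_t$ require blanks at levels $0$ and $1$, the right tag and input at level $2$, and the right tag at level $3$. Elsewhere all states are allowed. These sets have period $N=112L^5$ and do not depend on $n^*$.

**The interactions.** The function $J_k$ depends only on $k\bmod112$, and vanishes unless $k\equiv7,8,9$ or $0$. Define
$$\kappa_{d,C}(u,u')=[u'-u\equiv\pm d \bmod C]-[u'+u\equiv\pm d\bmod C].$$
This function is odd in each variable. Subscripts $a,b$ refer to parts of the states $a,b$. All values not specified below are zero.

*Synchronizing clocks, for $k\equiv d\in\{7,8\}$.* Cut the line only at the integers congruent to $\pm1$ modulo $d$. The *$d$-view* $V_d(z)$ of a clock is the resulting interval that contains it, up to negation and translation by $2dL^3$. For active $a,b$ with near colors, put
$$J_k(a,b)=\kappa_{d,L}(\nu_a,\nu_b)\,[V_d(z_b)\ne V_d(z_a)+dL^3].$$

*Writing tags, for $k\equiv9$.* Put $J_k(a,b)=\mathsf T(a,b)+\mathsf T(b,a)$, where $\mathsf T$ is as follows. Suppose that $a$ has digit $9\epsilon$, with $\epsilon=\pm1$. If $q_a$ is the halting state, put $\mathsf T(a,b)=-[b=\dagger]$. We call this the *halting term*.

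Otherwise, suppose that $z_a$ has a representative $(i,i+1)$ with $i\equiv-9\pmod{112}$ and $L^2\nmid i$. Such an $i$ is unique modulo $112L^3$. Let $f\in\{0,1\}$ be its level, let $w^{(0)},w^{(1)}$ be the letters that the rule appends on $(q_a,w_a)$, and write $\tau(\pm i)=(\pm i/L^f\bmod L^2,\;w^{(f)})$. Put
$$\mathsf T(a,b)=\epsilon\big([\operatorname{tag}b=\tau(-i)]-[\operatorname{tag}b=\tau(i)]\big).$$

*Passing inputs, for $k\equiv0$.* Put $J_k(a,b)=\mathsf I(a,b)+\mathsf I(b,a)$. Let $q_a^+$ be the control state that follows $(q_a,w_a)$. For active $a,b$ with near colors, put
$$\mathsf I(a,b)=\kappa_{112,L^2}(\nu_a,L\nu_b)\,[(q_b,\bar z_b)\ne(q_a^+,z_a/L^2)].$$
This vanishes unless $a$ has digit $\pm112$.

Every $J_k$ is symmetric. Apart from the halting term, every term changes sign when the address of one argument is negated.

This defines the first chain. The second chain is the same with the halting term doubled. The analysis below applies to both.

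The first lemma shows that a site feels nothing from lower levels until the moment when they are meant to instruct it.

**Lemma 3.1.** *Let $k$ have level $n\ge2$, and let the site $h$ have level $m>n$. Put $m'=\min(\lfloor m/2\rfloor,n^*)$ and*
$$\Phi(a)=J_k(x^*_{h-k},a)+J_k(a,x^*_{h+k}).$$

*(a) If $k<10L^{m'}$, then $\Phi=0$, except when $k=9L^{m'}$. In that case $\Phi$ is minimized exactly by the states with the right tag.*

*(b) If $m<2n^*$ and $k<113L^{m-1}$, then $\Phi$ is constant on the states with the right tag, except when $k=112L^{m-1}$ and $h$ is active. In that case it equals $2[\text{the input is wrong}]$ on those states.*

*(c) If $m<2n^*$ and $k<9L^m$, then $\Phi$ is constant on the states with the right tag and input.*

*Proof.* In (a) we have $n\le m'$, so $m\ge2n$ and $n\le n^*$. Thus $n<2n^*$ in all three cases, and the states $b^\pm=x^*_{h\pm k}$ are not dead. They have the same letter and, if active, the same control state. Their digits are opposite, and so are their addresses if $m\ge n+2$.

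Call the multiples of $L^{2n}$ *markers*. We have
$$\zeta_n(h\pm k)=\zeta_n(h)\pm(k/L^{2n}-L^3k).\tag{2}$$
If $h$ is a marker, then $\zeta_n(h)$ is divisible by $112$ and congruent to $h/L^{2n}$ modulo $L^3$. In particular, if $m\ge2n+3$, then $b^+$ and $b^-$ have the same clock, and everything in $\Phi$ cancels except the halting term.

**Claim 1.** *The lemma holds for $k\equiv9$.*

The terms $\mathsf T(a,b^\pm)$ cancel if $m\ge n+2$. If $m=n+1$, we are in (b) or (c). The letters written by $a$ then have color $\chi(w_m)+2\ne\chi(w_n)$, so these terms vanish.

The terms $\mathsf T(b^\pm,a)$ depend only on the tag of $a$. This settles (b) and (c).

Consider (a). If $n=n^*$, then $k=9L^{m'}$ and $m\ge2n^*$. The halting term rewards exactly $\dagger$, which is the right tag. Suppose instead that $n<n^*$. We may assume $m\le2n+2$, so that $k<10L^{n+1}<L^{2n}$. By (2), the clock of $b^\pm$, if it has one, is represented by $(i,i+1)$ with
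$$i=\pm\zeta_n(h)-L^3k,\qquad i\equiv-9\pmod{112},\qquad i\equiv\pm h/L^{2n}\pmod{L^3}.$$
If $m=2n+2$, then $L^2\mid i$ and both terms vanish. Otherwise $m'=n$ and $k=9L^n$. Each of the two terms is then $-1$ on the right tag, $+1$ on that tag with its address negated, and $0$ elsewhere.

**Claim 2.** *The lemma holds for $k\equiv7,8,0$.*

We may assume $m\le2n+2$. Work modulo $2dL^3$ if $k\equiv d\in\{7,8\}$, and modulo $112L^3$ if $k\equiv0$. The two numbers in (2) are then congruent to $(h\pm k)/L^{2n}-L^3(h+k)$. An integer between these two values comes from a marker $p$ with $|p-h|<k$, and is congruent to $p-h-k$ modulo $112$. Call such a marker *in range*. We conclude:

- For $k\equiv d$, the $d$-views of $b^\pm$ agree unless a marker in range has $p-h\equiv\pm1\pmod d$.
- For $k\equiv0$, the clocks of $b^\pm$ agree unless a marker other than $h$ is in range.

Suppose that $2n\le m\le2n+2$. In (a) we have $k<L^{2n}$, so $h$ is the only marker in range and all terms cancel. In (b) and (c) the colors are not near, by (1), so all terms vanish.

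Now suppose that $m<2n$. We are in (b) or (c), and may assume that the digit $u$ of $h$ is active. Markers are multiples of $L^{m+1}$. So a marker can be in range only in (c), and only if it equals $h-uL^m$ with $|u|\le8$. Then $|u|\in\{2,3,4,5\}$, which is not $\pm1$ modulo $7$ or $8$. The synchronizing terms therefore always cancel.

The terms $\mathsf I(a,b^\pm)$ cancel when no marker is in range. They vanish when one is, because then $u\ne\pm112$.

The terms $\mathsf I(b^\pm,a)$ depend only on the tag and input of $a$, which settles (c). In (b) they cancel unless $m=n+1$, and then $k=112L^n$. In this last case both factors $\kappa$ equal $1$, the colors are near, and
$$\zeta_n(h\pm k)/L^2\equiv\zeta_{n+1}(h)\pm k/L^{2n+2}\pmod{112L}.$$
No integer separates the right-hand side from $\zeta_{n+1}(h)$. So both terms test for exactly the right input. ∎

The next lemma shows that the sites of one level can agree on clocks whose period is far larger than the distance at which they interact.

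**Lemma 3.2.** *Let $2\le n<2n^*$, and suppose that all sites of level $n$ have the right tags and inputs. For two such sites at distance $k=7L^n$ or $8L^n$, the value of $J_k$ is $0$ or $1$, and it is $0$ in $x^*$.*

*Suppose that all these values are $0$ in an interval whose ends are multiples of $L^{n+1}$. Then the clocks of level $n$ in that interval are those of a translate of $x^*$ by a multiple of $112L^{2n+1}$.*

*Proof.* Only active sites matter. Since the input at $t$ is right, its clock contains $\zeta_n(t)+o_t$ for some $o_t\in112L\mathbb Z/112L^3\mathbb Z$.

Let $t$ and $t'=t+dL^n$ be active sites of level $n$. Their factor $\kappa$ is $1$, and
$$\zeta_n(t')\equiv\zeta_n(t)+d/L^n+dL^3\pmod{2dL^3}.$$
An integer between $\zeta_n(t)$ and $\zeta_n(t)+d/L^n$ comes from a multiple $p$ of $L^{2n}$ between $t$ and $t'$. It is congruent modulo $d$ to $(p-t)/L^n$, which lies in $\{2,3,4,5\}$ because $t$ is active. So it is not a cut point for $d$-views. Let $E$ be the interval between such cut points that contains $\zeta_n(t)$. The pair then has value $0$ exactly when
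$$E+o_{t'}\equiv\pm(E+o_t)\pmod{2dL^3}.\tag{3}$$
In particular, every constant choice of $o_t$ gives value $0$.

Call $t$ *$d$-sharp* if $E$ has length $d-2$ rather than $2$. In that case $E\not\equiv-E\pmod{2d}$, so (3) forces $o_{t'}=o_t$.

Consider a block between consecutive multiples of $L^{n+1}$. In it, $\lfloor t/L^{2n}\rfloor$ is constant, so the $d$-sharp sites make up all but two residue classes modulo $d$. In units of $L^n$, the active positions are $2,\dots,5$, then $9,\dots,328$, then $332,\dots,335$. Hence each class modulo $d$ is a path of tested pairs, and each class modulo $7$ meets each class modulo $8$. So $o_t$ is constant on the sharp sites of the block.

Adjacent blocks are joined by the pairs with digits $(-5,2)$, $(-4,3)$, $(-3,4)$ and $(-2,5)$. At least two of these are $7$-sharp. Therefore $o_t$ has one value $o$ on all sharp sites of the interval.

Every class modulo $d$ in a block contains a site that is sharp for the other modulus, and along the class each $d$-view determines the next. Thus every site has the two views it would have with $o_t=o$.

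Finally, let $t$ be sharp for neither modulus. Its two intervals $E$ have integer centers $i,i'$, with $7\mid i$, $8\mid i'$ and $|i-i'|\le1$. If $o_t\ne o$, equality of views gives
$$i+o_t\equiv-(i+o),\qquad i'+o_t\equiv-(i'+o)\pmod{L^3}.$$
Then $i=i'$ is a multiple of $56$, and the congruence holds modulo $112L^3$. So $o_t$ and $o$ describe the same clock.

It remains to note that $\zeta_n(t)+o\equiv\zeta_n(t+oL^{2n})\pmod{112L^3}$. ∎

**Stages.** List the numbers $8L^n,9L^n,112L^n$, for $n\ge2$, as $k_1<k_2<\cdots$. If $k_s$ has level $n$, put $\Delta_s=L^n$ and $p_s=112L^{2n+3}$. Stage $s$ *owns* the distances $k$ with $k_{s-1}+\Delta_{s-1}\le k<k_s+\Delta_s$, where the lower bound is $1$ for $s=1$.

At a site of level $m\ge2$, give the tag the *deadline* $9L^{m'}$. If the site is active in $x^*$, give its input the deadline $112L^{m-1}$ and its clock the deadline $8L^m$.

Let $\mathcal B_s$ be the set of configurations in which everything with deadline at most $k_s$ is right. This set is invariant under translation by $p_s$. Let $\mathcal B_0$ be the set of all configurations. The sets $A_t$ already enforce the deadlines before $k_1$.

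Divide the pairs of sites at distance $k$ into *groups*. If $h$ has higher level than $k$, the two pairs containing $h$ form a group. Every other pair joins two sites of equal level and is a group by itself. The *value* of a group is the sum of $J_k$ over its pairs.

**Lemma 3.3.** *Let $x\in\mathcal B_{s-1}$. At the distances owned by stage $s$, every group has at least the value it has in $x^*$. Call the group a violation if its value is larger. Violations occur only at distances $k\le k_s$, and there are none if $x\in\mathcal B_s$.*

*Conversely, if no violation lies within $p_s$ of an interval, then on that interval $x$ agrees with a translate of a member of $\mathcal B_s$.*

*Proof.* Let $n$ be the lowest level in the group. Blank sites do not interact, so assume $n\ge2$.

If $k\ge9L^n$, the sites of level $n$ are already entirely right. A single pair then has its value in $x^*$. For two pairs around $h$, apply the part of Lemma 3.1 that corresponds to the first deadline of $h$ later than stage $s-1$. If there is no such deadline, $h$ is entirely right. The value exceeds that in $x^*$ exactly when $k=k_s$ is the deadline of a tag or input of $h$ that is wrong.

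If $k<9L^n$, only $k=7L^n$ and $k=8L^n$ matter, and $k_s=8L^n$. If $n\ge2n^*$, all the sites involved are dead. Otherwise, a site of level $n$ paired with a site of higher level has digit $\pm7$ or $\pm8$, so it is inactive and the pair has value $0$. Pairs within level $n$ are covered by Lemma 3.2.

For the converse, the tag and input stages are now immediate. In a clock stage, use Lemma 3.2 and note that translation by $112L^{2n+1}$ preserves $\mathcal B_{s-1}$. ∎

*Proof of Theorem 2.2.* Let stage $s$ own $k$. By Lemma 3.3, the group values of $x^*$ at distance $k$ have period $p_s$. Let $e_k^*$ be their mean per site. Since $p_s=O(k^2)$, summing over $k$ gives $e(x^*)=e^*:=\sum_kW_ke_k^*$.

Fix any configuration $x$ and any $T$. We construct, for each $s$, a partition of $[0,T)$ into $N_s$ intervals. Each interval is either a single site or one on which $x$ agrees with a translate of a member of $\mathcal B_s$.

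Start with $N_0=1$. Given the partition for $s-1$, let $F_s$ count the violations of stage $s$ inside its intervals, relative to their translates. Turn every site within $2p_s$ of a violation or of an endpoint into an interval of its own. By Lemma 3.3 this gives the next partition, and
$$N_s\le O(p_s)(N_{s-1}+F_s).\tag{4}$$

The same lemma bounds the sum of $J_k$ over all pairs at distance $k$ in $[0,T)$ from below by
$$e_k^*T+\#\{\text{violations at distance }k\}-O(p_s)N_{s-1}.$$
The last term accounts for incomplete periods and for pairs that straddle a cut. The implied constants are absolute, because $|J_k|\le4$.

Take $\eta\le1/2$. For $s\ge2$ we have $\Delta_{s-1}\ge2^s$, so the numbers $W_k$ owned by stage $s$ sum to at most $2\eta^{2^s}W_{k_{s-1}}$. Iterating (4), we obtain an absolute constant $C$ with
$$E_T(x)\ge e^*T-O(1)+\sum_sW_{k_s}F_s-\sum_{s\ge2}C^{s^2}\eta^{2^s}W_{k_{s-1}}\Big(1+\sum_{s'<s}F_{s'}\Big).$$
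Choose $\eta$ so that $\sum_{s\ge2}C^{s^2}\eta^{2^s}\le1/2$. Then
$$E_T(x)\ge e^*T-O(1)+\tfrac12\sum_sW_{k_s}F_s.\tag{5}$$
Hence $x^*$ is a ground state. It is periodic if $n^*<\infty$.

Now let $x$ be a ground state of period $p$, so that $E_T(x)=e^*T+O(1)$. By (4) and (5), each $N_s$ stays bounded as $T\to\infty$. Thus, for every $s$, the configuration $x$ agrees with translates of members of $\mathcal B_s$ on arbitrarily long intervals.

Suppose that $p$ has level $n<2n^*$. If $n<2$, translation by $p$ takes sites of level $2$ to blank sites. If $n\ge2$, it takes some sites of level $n$ to sites of level $n$ with a different digit. For large $s$, either case contradicts periodicity. So no periodic ground state exists if $n^*=\infty$, and otherwise $L^{2n^*}\mid p$.

Finally, $x^*$ is a ground state of both chains. If the machine never halts, the halting term does not occur in $x^*$, so the two energies are equal. If it halts, that term is never positive and is negative on a periodic set of pairs, so the energies differ. ∎

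### 3.2 Simulating a chain by boredom

We use four kinds of items. *Rigid items* block unwanted times. *Carriers* store bits, and *readers* create interactions between the bits. One more item, with $v=\alpha=0$, fills all unused times, so we may think of those times as empty.

**Items with a preferred gap.** Put $c=(\lambda^{-1}-\lambda)/2$ and $\phi(d)=\lambda^d-1+cd$. On the integers, $\phi$ is convex, is positive except at $0$, and grows at least linearly in both directions.

Let $g\ge1$ be rational. For each $k\ge1$ choose an affine function $\beta_k-\gamma_kd$ as follows. If $kg$ is an integer, take $\lambda^{kg}(1-c(d-kg))$. Otherwise, interpolate $\lambda^d$ at the two integers nearest to $kg$. On the integers,
$$\psi_k(d)=\lambda^d-\beta_k+\gamma_kd$$
is nonnegative and vanishes exactly when $|d-kg|<1$. For integer $g$ it equals $\lambda^{kg}\phi(d-kg)$.

An *item of gap $g$* and weight $\omega$ is one with base utility $\omega\sum_k\beta_k$. This sum and $\gamma=\sum_kk\gamma_k$ are computable positive rationals, and $\sum_k\beta_k=O(g\lambda^g)$.

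**Lemma 3.4.** *Suppose that a cycle of length $T$ uses such an item at times $t_1<\dots<t_m$, extended periodically. The item's utility per period is $\omega(\gamma T-\mathrm{loss})$, where*
$$\mathrm{loss}=\sum_{k\ge1}\sum_{i=1}^m\psi_k(t_{i+k}-t_i)$$
*if $m\ge1$, and $\mathrm{loss}=\gamma T$ if $m=0$.*

*Proof.* The utility is $\omega\sum_{k,i}(\beta_k-\lambda^{t_{i+k}-t_i})$, and $\sum_i(t_{i+k}-t_i)=kT$ when $m\ge1$. ∎

We call $k$ the *order* of a term of the loss. Rigid items will have gaps with denominator at most $3$. For such a gap, the terms of order at most $3$ vanish only when the uses follow a translate of the *pattern* $\{\lfloor ig\rfloor:i\in\mathbb Z\}$, and then the whole loss vanishes. A *packing* of a list of rigid items is a choice of pairwise disjoint translates of their patterns.

**Lemma 3.5.** *Let $O\subseteq\{-Z,\dots,Z\}\times\{-4,\dots,4\}$ contain a pair with each second coordinate, and let $D$ be coprime to $6$. One can compute a positive integer $u$, an odd multiple $P>10(Z+1)$ of $D$, and, for every sufficiently large prime $B$, a list of rigid items with properties (a) and (b) below.*

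*Identify $(m,e)$ with the time $u(Bm+e)$, and put $\ell=uBP$. A slot is a time $(m,e)$, with $m\in\mathbb Z$ and $|e|\le4$, that is not in $O+\ell\mathbb Z$. A window is the set of times within $uB(Z+\frac12)$ of a multiple of $\ell$.*

*(a) Some packing leaves all slots free.*

*(b) In every packing, after a shift and possibly a reversal, every free time in a window is a slot.*

The proof is in the appendix. We call $m$ the *hub* and $e$ the *offset* of the time $(m,e)$. A *cell* is an interval of length $\ell$ centered at a multiple of $\ell$.

**Carriers and readers.** We store $s$ bits $\sigma_1,\dots,\sigma_s\in\{\pm1\}$ in each cell. Take a prime $S\ge2s+3$. A hub is *live* if it is congruent modulo $S$ to $2a$ for some $1\le a\le s$.

Number the readers $j=1,\dots,j_{\max}$. Each has a *type* $(a_j,b_j)$ and a *side* $\epsilon_j$. For each $a$ there are two readers of type $(a,a)$, with sides $+1$ and $-1$. For each ordered pair $a\ne b$ there are three readers of type $(a,b)$, all with side $+1$.

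Put $m_j=Sj+2a_j$, and take a prime $S'>\max_jm_j$. Put $C_0=6S^2S'j_{\max}+S'+S$. Choose $G>C_0+2S$ with $G\equiv1\pmod{6S}$ and $S'\mid G$, and put
$$g_j=G+6SS'j,\qquad w=SG+C_0,\qquad Z=w+10G.$$
The hubs $0\le m<w$, and their translates by multiples of $P$, form the *stretches*. Reader $j$ owns the hubs $m_j+g_j\mathbb Z$. These choices ensure the following.

- Different readers own different residues modulo $S'$, and $G<g_j<2G$.
- Since $g_j\equiv1\pmod S$, two consecutive hubs of a reader are never both live.
- The hubs $m_j+ig_j$ with $0\le i\le S$ lie in $[S,w-S)$. No reader owns a hub in $[-S,S)$ or $[w-S,w+S)$.

Choose $1\le i_j\le S$ with $i_j\equiv2(b_j-a_j)\pmod S$. The two *probes* of reader $j$ are the hubs $m_j$ and $m_j+i_jg_j$, repeated in each cell. Their residues modulo $S$ are $2a_j$ and $2b_j$.

At the hubs $|m|\le Z$, the slots are exactly the following.

- A live hub has offsets $\pm1$ if it lies in the stretch, and offset $0$ otherwise.
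- A hub of reader $j$ that is not a probe has offset $2\epsilon_j$.
- A probe has one *spare* offset. At a first probe this is $4\epsilon_j$. At a second probe it is $0$ for readers of type $(a,a)$ and for the middle reader of each type $(a,b)$, and $4\epsilon_j$ otherwise.

Let $O$ consist of all other pairs, and apply Lemma 3.5 with $D=S\prod_jg_j$. Everything except $B$ is now fixed. Asymptotic notation refers to $B\to\infty$, with computable constants. Put $\mu=\lambda^{uB}$.

There are $s$ identical carriers, of gap $uBS$ and weight $1$. Reader $j$ has gap $uBg_j$ and a weight $\omega_j\in[0,\mu^{-C_0-1}]$, to be chosen. Its base utility is therefore $O(B\mu^{2S})$.

A cycle of carriers and readers is *admissible* if its length is a multiple of $\ell$ and, inside windows, it uses only slots. It is *legal* if it arises from a choice of bits in each cell as follows.

- Carrier $a$ uses every hub congruent to $2a$ modulo $S$. Its offset is $\sigma_a$ in the stretch and $0$ elsewhere.
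- Reader $j$ uses each of its hubs, with offset $2\epsilon_j$ away from probes. At a probe it uses offset $\epsilon_j$ if the carrier has left that slot free, and the spare offset otherwise.

**Lemma 3.6.** *For large $B$, every admissible cycle can be replaced by a legal cycle of the same length and no smaller utility.*

*Proof.* For an item of integer gap $g$, two consecutive uses at distance $g+d$ form a *step* of *deviation* $d$. The step contributes $\lambda^g\phi(d)$ to the first-order loss. Divide $\phi(d)$ equally among the cells that the step meets, and call the total received by a cell its *charge*.

A step with $|d|\ge uB/2$ meets at most $3+|d|/\ell$ cells, so it charges each of them $\Omega(B)$. The loss of an unused item can likewise be charged at $\Omega(B)$ per cell. In a legal cycle all charges are $O(1)$.

Call a cell *good* for an item if the item's steps that meet the cell are as in a legal cycle. For carriers we allow any relabeling.

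**Claim 1.** *The carriers can be made legal.*

A good cell has charge $\phi(u)+\phi(-u)$. We show that every other cell exceeds this by $\Omega(1)$.

We may assume that all steps meeting the cell have $|d|<uB/2$. Consecutive uses in the window are then exactly $S$ hubs apart. One use lies in $[-S,0)$, so these hubs are live. The offset is $0$ just before and just after the stretch, and it is $\pm1$ at the first and last uses in the stretch. If the entering and leaving steps are the only ones with nonzero deviation, the cell is good. Otherwise there are at least three such steps. One inside the window has $d\ge u$, another has $d\le-u$, and a third adds at least $\frac12\min_{d\ne0}\phi(d)$.

Call a cell *bad* if it fails to be good for some carrier. In a run of cells that are not bad, the carriers follow distinct live residues and keep them. Retain the bits of these cells, choose arbitrary bits in the bad cells, and schedule the carriers legally. Delete all uses of readers in bad cells.

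The first-order loss of the carriers falls by $\Omega(\mu^S)$ per bad cell. New terms of order $k\ge2$ that meet no bad cell were already present before the change. A bad cell meets $O(k+P)$ terms of order $k$, each of size $O(\mu^{kS})$, for a total of $O(\mu^{2S})$. Deleting a use loses at most the base utility of the item, so the readers lose $O(B^2\mu^{2S})$ per bad cell. For large $B$ the gain exceeds these losses.

**Claim 2.** *The readers can then be made legal.*

Keep the carriers and their bits fixed. The legal uses of different readers are disjoint, so we may treat each reader $j$ separately.

Consider a cell in which all its steps have $|d|<uB/2$. Consecutive uses in the window are $g_j$ hubs apart. Two of them precede the stretch, where the carriers leave free only the slots of readers. As $S'\mid g_j$, both hubs belong to one reader $j'$. Then $g_{j'}\mid g_j$, which forces $j'=j$. So the reader follows its own hubs.

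At hubs that are not live, its offset must be $2\epsilon_j$. Each live hub in the stretch lies between two of these. Using offset $2\epsilon_j+e$ there costs
$$\phi(ue)+\phi(-ue)=\lambda^{ue}+\lambda^{-ue}-2,\tag{6}$$
which increases strictly with $|e|$. The legal slot is the unique free slot with the smallest $|e|$. Hence a cell that is not good exceeds its legal charge by $\Omega(1)$.

As in Claim 1, making the reader legal reduces its first-order loss by $\Omega(\mu^{g_j})$ per such cell, and adds only $O(\mu^{2g_j})$ per such cell at higher orders. ∎

Put $\Lambda=\lambda^\ell$. For a periodic sequence of bit vectors $\sigma(i)$, a *quadratic energy* is the average over $i$ of
$$\sum_ah_a\sigma_a(i)+\sum_{a<b}H_{ab}\sigma_a(i)\sigma_b(i)+\sum_{k\ge1}\Lambda^k\sum_{a,b}K_{ab}\,\sigma_a(i)\sigma_b(i+k).$$
We write $H_{ba}=H_{ab}$. The matrix $K$ need not be symmetric.

**Lemma 3.7.** *For large $B$ the following holds. Given any quadratic energy $\mathcal E$ with rational coefficients, one can compute reader weights in the allowed range, and rationals $U_0$ and $\tau>0$, such that every legal cycle has utility $U_0-\tau\mathcal E(\sigma)$ per cell.*

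*Proof.* In a legal cycle, each item has a fixed number of uses per cell, and the time of each use depends on at most one bit. The boredom cost of an item of weight $1$ is therefore a constant plus a quadratic energy. We examine its coefficients.

Suppose that a use $\pi$ occurs at time $t^\pm$ when its bit is $\pm1$, where time is measured from the center of the cell. Put
$$X_\pi=\tfrac12(\lambda^{-t^+}-\lambda^{-t^-}),\qquad Y_\pi=\tfrac12(\lambda^{t^+}-\lambda^{t^-})=-\lambda^{t^++t^-}X_\pi.$$
At hub $m$ we have $|X_\pi|=\Theta(\mu^{-m})$ and $|Y_\pi|=\Theta(\mu^m)$. The coefficient $K_{ab}$ is the sum of $X_\pi Y_{\pi'}$ over uses $\pi$ controlled by $\sigma_a$ and $\pi'$ controlled by $\sigma_b$. For the two probes $\pi,\pi'$ of a reader, $X_\pi X_{\pi'}<0$ exactly when the second spare offset is $0$.

*Carrier $a$.* It has $K_{aa}<0$ and $|K_{aa}|=O(\mu^{-w})$. It has $h_a=0$, because the two constant values of $\sigma_a$ give mirror-image sets of uses. Its other coefficients vanish.

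*A reader $j$ of type $(a,a)$.* Only $h_a$ and $K_{aa}$ can be nonzero. In $K_{aa}=(X_\pi+X_{\pi'})(Y_\pi+Y_{\pi'})$ the term $X_{\pi'}Y_\pi$ dominates. So $K_{aa}$ is positive and of size $\Omega(\mu^{-SG})$. The constant value $\sigma_a=\epsilon_j$ gives $|e|=2$ at both probes in (6), while the opposite value gives $|e|=1$. The two losses differ by $\Theta(\mu^{g_j})+O(\mu^{2g_j})$, so $h_a$ has the sign of $\epsilon_j$.

The two readers of type $(a,a)$ thus have linearly independent vectors $(h_a,K_{aa})$, and a combination of them with positive weights cancels carrier $a$ exactly. These weights are $O(\mu^{SG-w})=O(\mu^{-C_0})$, so they lie strictly inside the allowed range. Small changes to them produce every sufficiently small vector $(h_a,K_{aa})$.

*A reader $j$ of type $(a,b)$ with $a\ne b$.* Here
$$(H_{ab},K_{ab},K_{ba})=X_\pi Y_{\pi'}\cdot(1,1,\rho_j),\qquad \rho_j=\Theta(\mu^{-2i_jg_j})>0.$$
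For the three readers of this type, $\rho_j$ increases and the sign of $X_\pi Y_{\pi'}$ alternates. Their vectors therefore span the plane $H_{ab}=K_{ab}$ and satisfy a linear relation with positive coefficients. So their nonnegative combinations fill that plane. The readers of type $(b,a)$ fill the plane $H_{ab}=K_{ba}$, and the six together fill $\mathbb R^3$.

Choose the weights of the readers with $a\ne b$ to produce $\tau$ times the off-diagonal coefficients of $\mathcal E$. They contribute amounts proportional to $\tau$ to the coefficients $h_a$ and $K_{aa}$. For small $\tau$, the readers of type $(a,a)$ can correct these to the required values. All the equations are linear with rational coefficients. ∎

*Proof of Theorem 2.3.* Divide the chain into blocks of $N$ sites, and let $s$ be the number of possible contents of a block. Carry out the construction above, with $B$ also large enough that $\Lambda\le\eta^N$. Put
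$$W_k=\Lambda^{\lfloor k/N\rfloor}\eta^{k\bmod N}.$$
These numbers are $\eta$-steep, and $W_{k+N}=\Lambda W_k$. So the interaction between two blocks that are $k\ge1$ blocks apart is $\Lambda^k$ times a fixed rational function of their contents.

Encode the content of a block by setting exactly one of the variables $\xi_a=(1+\sigma_a)/2$ to $1$. The energy per block becomes a constant plus a quadratic energy. Add a multiple of $(\sum_a\xi_a-1)^2$ so large that replacing an invalid encoding by any valid one lowers the energy. Apply Lemma 3.7 to the result.

By Lemma 3.6, the supremum $U^*$ of the average utility of admissible cycles is then a known decreasing affine function of $e_{\min}$. Every periodic ground state gives a legal cycle attaining $U^*$. Conversely, an admissible cycle of length $T$ that attains $U^*$ gives a ground state of period $NT/\ell$.

Now add the rigid items, all with one large weight $\omega$. Let $U_R$ be their average utility at zero loss. By Lemma 3.5(a), every legal cycle can be combined with a packing. Hence $\mathrm{OPT}\ge U_R+U^*$.

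For the upper bound, let $Q$ be a common multiple of $\ell$ and the periods of all rigid patterns. Take any cycle, repeat it until its length $T$ is a multiple of $Q$, and cut it into segments of length $Q$. Call a segment *clean* if every rigid item follows a translate of its pattern throughout that segment and its two neighbors. Let $f$ be the number of other segments.

Each of these $f$ segments, or one of its neighbors, meets a nonzero loss term of order at most $3$, unless some rigid item is never used. A nonzero term $\psi_k(d)$ with $k\le3$ is at least a constant times $d$. In either case, the total loss of the rigid items is at least $\varepsilon f$ for a computable $\varepsilon>0$.

In a run of clean segments, the rigid items follow a single packing. By Lemma 3.5(b), we can reverse the run if necessary, trim it to whole cells, and repeat it to obtain an admissible cycle. The carriers and readers therefore earn at most $U^*$ times its length, plus a constant. If $f\ge1$ there are at most $f$ runs. If $f=0$, the whole cycle is admissible after a shift and possibly a reversal. So the total utility is at most
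$$(U_R+U^*)T+Cf-\omega\varepsilon f,$$
where $C$ is computable and does not depend on $\omega$.

Take $\omega>C/\varepsilon$. Then $\mathrm{OPT}=U_R+U^*$, which gives parts 1 and 2. An optimal cycle of length $p$, viewed with $T=pQ$, has $f=0$. It therefore gives an admissible cycle attaining $U^*$, and part 3 follows with $c_2=NQ/\ell$. ∎

### 3.3 Undecidability of item selection

*Proof of Theorem 2.1.* Given a queue machine, build the first chain of Theorem 2.2 and apply Theorem 2.3. The resulting instance has an optimal cycle exactly when the machine halts. This proves part 1.

If the machine halts after $n$ steps, every optimal cycle has length at least $n/c_2$. A computable bound on the shortest length would bound $n$ and so decide halting. This proves part 2.

For part 3, apply Theorem 2.3 to both chains. They receive the same numbers $W_k$. Scaling all parameters of an instance scales OPT, and adding a constant to all base utilities adds that constant to OPT. We may therefore normalize both instances so that $\mathrm{OPT}=c_0-e_{\min}$ with a common $c_0$. Their optimal values are then equal exactly when the machine never halts. ∎

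## 4 Future Work

Our instances have a very large number of items, and the proof does not give undecidability of the existence of an optimal cycle for any fixed number. It also relies on exact cancellations between boredom coefficients. We leave open whether an optimal cycle exists for almost every choice of real parameters. Finally, we compare the optimal values of two instances. The argument does not settle whether, with a common decay rate, one can decide if OPT exceeds a given rational number.

## A Forcing the slots

*Proof of Lemma 3.5.* Choose distinct primes $p_o$, for $o\in O$, that do not divide $6\cdot29\cdot D$. Put $\Pi=\prod_op_o$ and $u=29\Pi$. Choose a multiple $P>10\Pi(Z+1)$ of $D$ that is coprime to $6\Pi$. Put $R=29BP$. Then $\ell=R\Pi$, and $R$ is coprime to $6\Pi$ for every large prime $B$.

The *column* of a time $t$ is $6t\bmod R$. We distinguish three kinds of columns. *Base* columns are the multiples of $29$. *Sockets* are the columns $6o+3$ for $o\in O$, and they are distinct. All other columns are *ordinary*. Give each ordinary column $y$ its own prime $q_y\ge7$ not dividing $\ell$.

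Suppose that $R\mid Q$, $b\le3$ and $\gcd(b,Q)=1$. A translate of the pattern of gap $Q/b$ consists of the classes $t,\,t+b^{-1},\dots,t+(b-1)b^{-1}$ modulo $Q$, for some $t$. Its columns therefore form a single point, a *domino* $\{y,y+3\}$, or a *triple* $\{y,y+2,y+4\}$. We will repeatedly use the following fact: if $q$ and $q'$ are coprime, then a class modulo $Rq$ and a class modulo $Rq'$ in the same column intersect.

The rigid items are as follows.

| Items | Number | Gap |
|---|---|---|
| ordinary labels | one per ordinary column $y$ | $Rq_y$ |
| socket labels | one per $o\in O$ | $Rp_o$ |
| links | one per domino or triple $Y$ of ordinary columns | $R\prod_{y\in Y}q_y/\lvert Y\rvert$ |
| fillers | see below | $R\prod_yq_y$ |
| guards | $\Pi-1$ | $u$ |
| walls | $B-9$ | $uB$ |
| pegs | $\lvert O\rvert$ | $\ell/2$ |

We take just enough fillers that the ordinary labels, links and fillers together have the density of the ordinary columns.

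**Claim 1.** *Some packing leaves all slots free.*

Each ordinary column $y$ receives its label and at most five links. By the Chinese remainder theorem, these can be given different residues modulo $q_y$, simultaneously for all $y$. The fillers take the rest of the ordinary columns.

The guards take $29\mathbb Z\setminus u\mathbb Z$. The walls take the classes $u(e+B\mathbb Z)$ other than those with $|e|\le4$. The peg for $o$ takes $o$ and $o+2^{-1}$ modulo $\ell$. The second of these classes lies in the socket of $o$, and the socket label takes a different residue modulo $p_o$ there. This proves (a).

Now consider an arbitrary packing.

**Claim 2.** *After a shift, the guards occupy $29\mathbb Z\setminus u\mathbb Z$, and every non-base column holds exactly one label.*

The labels lie in distinct columns. A guard meets every column in one residue class modulo $29$, and none of these columns can hold an ordinary label. Only $R/29+|O|<2R/29$ columns have no ordinary label. So all guards lie in one class modulo $29$, and a shift puts them in the stated position.

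Only one class modulo $R\Pi$ is now left in each base column, which is too little for a socket label. The number of labels equals the number of non-base columns, and the claim follows.

Let $\pi(y)$ be the column of the label with prime $q_y$. A link can meet only columns labeled by its own primes. So the injection $\pi$ maps ordinary dominoes to dominoes and ordinary triples to triples.

**Claim 3.** *The map $\pi$ has the form $y\mapsto\pm y+b$.*

The columns $4,\dots,28$ are ordinary. If two distinct triples share two points, those points differ by $2$. Hence $\pi(y+2)-\pi(y)=\pm2$ for $y=6,8,\dots,24$, and the sign is constant by injectivity. Normalize $\pi$ so that it fixes $6,8,\dots,26$. For odd $9\le y\le23$, the column $\pi(y)$ forms a domino with both $y-3$ and $y+3$, so it equals $y$. Thus $\pi$ fixes $[8,24]$.

If $y-6$, $y-3$ and $y$ are ordinary and the first two are fixed, then $y$ is fixed as well. The only columns in $[8,55]$ that can fail to be ordinary are $29$ and $32$. So $\pi$ fixes every $y\in[8,55]$ with $y\not\equiv29\pmod3$. Each remaining ordinary $y\in[24,53]$ is the middle of a triple whose ends are fixed, so it is fixed too. We have now reached $[8,24]+29$. Repeating the argument around $\mathbb Z_R$ proves the claim.

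The columns without an ordinary label contain only one full class modulo $29$, so $29\mid b$. A shift by a multiple of $u$, and a reversal if needed, now makes $\pi$ the identity and preserves Claim 2.

**Claim 4.** *Every free time in a window is a slot.*

Links and fillers are confined to ordinary columns. Together with the ordinary labels they fill these columns, by the choice of density.

Pegs are confined to base columns and sockets, where the only dominoes are the sets $\{6o,6o+3\}$. A peg placed there takes the only class left in column $6o$, which is $o+\ell\mathbb Z$. There are $|O|$ pegs, so they cover $O+\ell\mathbb Z$.

A wall meets $P>|O|$ columns in one class modulo $29$, none of them ordinary. It therefore lies in the base columns, and hence in $u\mathbb Z$. It cannot be $u(e+B\mathbb Z)$ with $|e|\le4$, because each of those classes meets a peg. So the walls take all the other classes.

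Every free time is thus a slot or lies in a socket. A time in a socket is congruent to $o+(R+1)/2$ modulo $R$ for some $o\in O$. Both $|o|$ and the radius of a window are less than $R/10$, and windows are centered at multiples of $R$. So no socket meets a window. This proves (b). ∎
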